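# The Price of Parallel Same-Sample Queries in Stochastic Min-Max Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion stochastic same-sample optimistic gradient method (DSS-OG) of Cai, Alghunaim and Sayed evaluates each sample at two points that are known before the sample is drawn, so both evaluations can run in parallel. We determine how far any method with this feature can be improved, allowing any fixed number of points per sample and any network. For smooth convex-concave losses with a strongly convex-concave risk, we compute the minimax error exactly for every sample size. Plain stochastic gradient descent-ascent attains it. When the losses share a saddle point, the error after $N$ samples is $(1-\kappa^{-2})^NR^2$, where $\kappa$ is the condition number and $R$ is the initial distance. Letting the second query depend on the first answer reduces the sample complexity from $\Theta(\kappa^2\log(R/\varepsilon))$ to $\Theta(\kappa\log(R/\varepsilon))$. For smooth nonconvex-nonconcave losses with a common Minty solution, the gap appears in the exponent: an $\varepsilon$-stationary point takes $\Theta(\varepsilon^{-4})$ samples with parallel queries and $\Theta(\varepsilon^{-2})$ with two sequential ones.

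## I. Introduction

Stochastic minimax problems underlie adversarial training and generative modeling. They are written as

$$\min_{x}\max_{y}\ J(x,y)\triangleq\mathbb E_\xi\,Q(x,y;\xi),\tag{1}$$

where $Q$ is the loss at the sample $\xi$ and $J$ is the risk. With $z=\mathrm{col}\{x,y\}$, the gradient operators are

$$F(z;\xi)\triangleq\mathrm{col}\{\nabla_xQ(z;\xi),\,-\nabla_yQ(z;\xi)\},\qquad F(z)\triangleq\mathbb E_\xi F(z;\xi).$$

Analyses of stochastic optimistic methods have often required batches that grow with the target accuracy. The work [1] removed this requirement for nonconvex Polyak-Łojasiewicz (PL) risks and obtained the rate $\mathcal O(T^{-1/2})$ after $T$ iterations. Its method SS-OG, and the networked version DSS-OG, evaluate one fresh sample at both the current and the previous iterate. The authors give two reasons for this design. The two gradients belong to a single loss landscape, and they can be computed in parallel.

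The first reason also motivates same-sample extragradient (SS-EG) [2]. That method gives up parallel evaluation, because its second point is computed from its first answer. This raises two questions.

**Q1:** *How much can be gained by evaluating a sample at several points in parallel?*

**Q2:** *Can a parallel method without large batches match two sequential queries to the same sample?*

### A. Related works

Same-sample updates have mostly been studied one algorithm at a time. The works [2], [3] analyzed SS-EG, and [4] discussed a same-sample optimistic update. The work [5] showed that noise can make independent-sample extragradient diverge. The work [6] found periodic games on which extragradient converges and optimism diverges. The closest recent study is [7], which compares the same-sample and independent-sample forms of extragradient and shows that either can fail where the other succeeds. None of these results bounds a whole class of algorithms.

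Under the Minty condition, large batches are used in [8] and in the distributed methods [9], [10]. The work [11] avoids them with a two-point oracle and reaches the rate $T^{-1/2}$. The work [12] obtains $\widetilde{\mathcal O}(\varepsilon^{-4})$ when the variance grows with the iterate.

Among lower bounds, [13] proved $\Omega(\kappa\log(1/\varepsilon))$ for deterministic saddle problems. The work [17] treats monotone and strongly monotone operators under a strong growth condition, and [18], [19] treat nonconvex-strongly concave risks. The bounds in [14]–[16] remain valid when samples may be queried again, so they do not distinguish parallel from sequential queries. We know of no earlier lower bound for (1) that separates the two, or that gives the exact minimax error of the parallel class.

Our proofs borrow several ideas:

- The recursion in Lemma 3 is in the spirit of state evolution [20].
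- Lemma 4 uses path-following maps [21], [22] and random frames [23].
- Placing a hard fixed-point problem inside auxiliary min-max variables is due to [24], [25]. Their exponential query bound has dimension-dependent constants. We need absolute constants, and use a different, periodic construction suggested by positive loops in contact geometry [26].

**Table I.** Optimal numbers of samples when all losses share a solution.

| Losses | Criterion | Parallel, any fixed number of queries | Two sequential queries |
|---|---|---|---|
| Convex-concave, strongly convex-concave risk | $\mathbb E\Vert\hat z-z^\star\Vert^2\le\varepsilon^2$ | $\Big\lceil\dfrac{2\log(R/\varepsilon)}{-\log(1-\kappa^{-2})}\Big\rceil$ | $\Theta(\kappa\log(R/\varepsilon))$, $\kappa\ge2$ |
| Minty | $\mathbb E\Vert F(\hat z)\Vert^2\le\varepsilon^2$ | $\Theta\big((LR/\varepsilon)^4\big)$ | $\Theta\big((LR/\varepsilon)^2\big)$ |

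### B. Main Contributions

- We compute the exact minimax error of parallel methods for strongly convex-concave risks, at every sample size and noise level. Extra parallel queries give no worst-case gain, not even a constant factor. This answers Q1.
- We prove that parallel methods need $\Omega(\varepsilon^{-4})$ samples even when *every loss* is smooth and satisfies the Minty condition at the same point. SS-OG with a large batch attains this bound.
- We show that two sequential queries are quadratically better in both settings. This answers Q2 in the negative.

The two parallel lower bounds are the main new results. The upper bounds adapt known arguments [2], [3], [8], [27] and are proved for completeness.

*Notations.* Norms are Euclidean or operator norms. $P_V$ is the orthogonal projection onto $V$, and $(t)_+=\max\{t,0\}$. The letters $c,C$, with or without indices, denote positive absolute constants.

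## II. Algorithm Description

### A. Centralized Scenario

The following recursions start from $z_0=z_{-1}=0$:

$$\textbf{SGDA:}\quad z_{i+1}=z_i-\mu_iF(z_i;\xi_i),$$

$$\textbf{SS-OG:}\quad z_{i+1}=z_i-\mu\,[\,2F(z_i;\xi_i)-F(z_{i-1};\xi_i)\,],$$

$$\textbf{SS-EG:}\quad \tilde z_i=z_i-\mu_iF(z_i;\xi_i),\qquad z_{i+1}=z_i-\mu_iF(\tilde z_i;\xi_i).$$

SS-OG with batch size $B$ averages the bracket over $B$ independent samples.

**Definition.** A *parallel algorithm* of width $m$ with $N$ samples proceeds in $N$ rounds. In each round, it chooses $m$ points as a measurable function of its private randomness and all earlier answers. A fresh sample $\xi$ is drawn, and the algorithm receives $Q(\cdot\,;\xi)$ and $F(\cdot\,;\xi)$ at those points. It finally outputs a point $\hat z$. In a *sequential algorithm*, each point may also depend on the answers already obtained from the current sample.

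Memory and computation are unrestricted, and there is no span assumption. Algorithms know the dimension and the constants of the problem class.

The term "parallel" concerns only the queries made to one sample. SGDA, conventional optimistic gradient and independent-sample extragradient are parallel with $m=1$. SS-OG, the bias-corrected method of [11] and recursive momentum methods such as [28] are parallel with $m=2$. SS-EG is sequential with $m=2$.

### B. Distributed Scenario

Suppose $K$ agents sample from the same distribution. A single machine can simulate all of them under any combination matrix. DSS-OG draws separate samples for the two variables, so $T$ iterations with batch size $B$ form a parallel algorithm with

$$m=2,\qquad N=2KBT.\tag{2}$$

Our lower bounds therefore hold over every graph, including all left-stochastic protocols, and require no heterogeneity. Our upper bounds are attained by one agent.

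## III. Complexity Analysis

### A. Assumptions

**Assumption 1 (Smooth losses).** Each $F(\cdot\,;\xi)$ is $L$-Lipschitz, and $F(z^\star)=0$ at some point with $\|z^\star\|\le R$.

We combine this with one of the next two assumptions.

**Assumption 2 (Convex-concave losses).** Each loss is convex in $x$ and concave in $y$. The risk is $\nu$-strongly convex in $x$ and $\nu$-strongly concave in $y$, with $\kappa\triangleq L/\nu>1$. For all $z$,

$$\mathbb E\|F(z;\xi)\|^2\le L^2\|z-z^\star\|^2+\sigma^2.\tag{3}$$

Under Assumption 1, condition (3) with $\sigma=0$ says exactly that $z^\star$ is a saddle point of almost every loss.

**Assumption 3 (Minty losses).** For all $z$ and $\xi$, $\langle F(z;\xi),z-z^\star\rangle\ge0$.

By continuity, Assumption 3 implies $F(z^\star;\xi)=0$.

**Remark 1.** The class in [1] assumes smoothness of the risk only. As noted there, its exponent $\varepsilon^{-4}$ is tight by [14]. We give each loss a structured landscape, which is the situation a same-sample update is meant to exploit. The instance for Theorem 1 satisfies the PL, smoothness, lower-boundedness and heterogeneity assumptions of [1]. The instance for Theorem 3 is a Minty problem and is not claimed to be PL. In both, the variance is bounded on bounded sets but not globally.

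### B. Main Results

Define

$$r_0=R^2,\qquad r_{i+1}=r_i-\frac{\nu^2r_i^2}{L^2r_i+\sigma^2}.\tag{4}$$

**Theorem 1.** *For all $m,N\ge1$ and $\sigma\ge0$,*

$$\inf\ \sup\ \mathbb E\|\hat z-z^\star\|^2=r_N .$$

*The infimum is over parallel algorithms of width $m$ with $N$ samples. The supremum is over problems of all dimensions that satisfy Assumptions 1 and 2. SGDA with $\mu_i=\nu r_i/(L^2r_i+\sigma^2)$ attains the infimum. Moreover, $r_N\ge(1-\kappa^{-2})^NR^2$, with equality when $\sigma=0$.*

See Appendix C for the proof.

The value does not depend on $m$. In particular, with $N\le\kappa^2/2$ samples, no parallel algorithm can guarantee a squared error below $R^2/2$.

**Theorem 2.** *Under Assumptions 1 and 2, SS-EG with suitable deterministic step sizes satisfies*

$$\mathbb E\|z_N-z^\star\|^2\le R^2e^{-N/(16\kappa)}+\frac{128\sigma^2}{\nu^2N}.$$

*Every sequential algorithm has worst-case error at least $(1-\kappa^{-1})^NR^2$.*

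See Appendix D for the proof.

Without convexity, the separation affects the power of $\varepsilon$.

**Theorem 3.** *Let $m\ge1$, $0<\varepsilon\le cLR$ and $N\le c(LR/\varepsilon)^4$. For every parallel algorithm of width $m$ with $N$ samples, some problem satisfying Assumptions 1 and 3 gives*

$$\Pr\{\|F(\hat z)\|\ge2\varepsilon\}\ge0.9.\tag{5}$$

*Conversely, under these assumptions SS-OG with $\mu=1/(8L)$ and batch size $B\ge T$ satisfies*

$$\frac1T\sum_{i=0}^{T-1}\mathbb E\|F(z_i)\|^2\le\frac{260L^2R^2}{T}.$$

See Appendix E for the proof.

**Theorem 4.** *Under Assumptions 1 and 3, SS-EG with $\mu_i=1/(2L)$ and one sample per iteration satisfies*

$$\frac1N\sum_{i=0}^{N-1}\mathbb E\|F(z_i)\|^2\le\frac{16L^2R^2}{3N}.$$

*If $\varepsilon\le cLR$ and $N\le c(LR/\varepsilon)^2$, then every sequential algorithm, of any width, satisfies (5) on some problem in this class.*

See Appendix F for the proof.

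### C. Comparison between SS-OG and SS-EG

- **Large batches are necessary for parallel methods.** By (2) and Theorem 3, the worst-case value of $\mathbb E\|F(\hat z)\|^2$ for DSS-OG is $\Omega(L^2R^2/\sqrt{KBT})$. Adding momentum, gradient tracking or further parallel queries does not change this. Matching the $1/T$ rate of a single SS-EG agent requires $KB=\Omega(T)$. Under Assumption 2 with $\sigma=0$, matching it requires $KB=\Omega(\kappa)$.

- **The second query undoes the noise.** For $\sigma=0$, the hard instance returns $\nu e+\lambda Se$, where $e=z-z^\star$ and $S$ is a random rotation with $S^2=-I$. Further parallel queries only show how $S$ acts on known vectors. A query along the first answer applies $S$ to $Se$ and exposes $e$.

- **Two players and high dimension both matter.** For smooth convex losses with a common minimizer, stochastic gradient descent already needs only $\mathcal O(\kappa\log(R/\varepsilon))$ samples [29]. The dimension must also be large relative to $m$, since an affine operator on $\mathbb R^{2d}$ is identified by $2d+1$ parallel queries.

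## IV. Conclusion

Fixing the query points before seeing a sample, as DSS-OG does, has a quadratic cost in both classes studied here. For strongly convex-concave risks, no such method improves on SGDA in the worst case. For Minty losses, none improves on large-batch SS-OG by more than a constant factor. One dependent query per sample removes both barriers. We have not determined the smallest dimension in which the gaps appear.

## Appendix A: Basic Lemmas

Both lemmas in this appendix are standard.

**Lemma 1 (Symmetry under conditioning).** *Let a compact group act linearly on the spaces containing the random vectors $u$ and $W$. Suppose $(\gamma u,\gamma W)$ has the same law as $(u,W)$ for every group element $\gamma$. Then the conditional law of $u$ given $W=w$ can be chosen invariant under every $\gamma$ that fixes $w$.*

*Proof.* If $w\mapsto\mathcal K_w$ is a version of the conditional law, so is $w\mapsto\gamma^{-1}\mathcal K_{\gamma w}$. By Fubini's theorem, so is its Haar average $\bar{\mathcal K}$. This average satisfies $\bar{\mathcal K}_{\gamma w}=\gamma\bar{\mathcal K}_w$ for all $\gamma$ and $w$. ∎

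**Lemma 2 (Extragradient step).** *Let $\mu\le1/(2L)$, $g=F(z;\xi)$, $\tilde z=z-\mu g$, $\tilde g=F(\tilde z;\xi)$ and $z_+=z-\mu\tilde g$. Then*

$$\|z_+-z^\star\|^2\le\|z-z^\star\|^2-2\mu\langle\tilde g,\tilde z-z^\star\rangle-\tfrac34\mu^2\|g\|^2.$$

*Proof.* Expanding the square gives equality with last term $\mu^2\|\tilde g-g\|^2-\mu^2\|g\|^2$. Now use $\|\tilde g-g\|\le\mu L\|g\|$. ∎

## Appendix B: Key Lemmas

Let $x^\star,y^\star\in\mathbb R^d$ be independent and uniform on the sphere of radius $R/\sqrt2$. A sample $\xi=(O,b_x,b_y)$ consists of a Haar orthogonal matrix and two vectors uniform on the sphere of radius $\sigma/\sqrt2$, all independent. With $\lambda=\sqrt{L^2-\nu^2}$, $e_x=x-x^\star$ and $e_y=y-y^\star$, set

$$Q^\circ(z;\xi)=\frac\nu2\|e_x\|^2-\frac\nu2\|e_y\|^2+\lambda e_x^\top Oe_y-\langle b_x,e_x\rangle+\langle b_y,e_y\rangle.\tag{6}$$

Its operator is

$$F^\circ(z;\xi)=(\nu I+\lambda S)(z-z^\star)-b,\qquad S=\begin{bmatrix}0&O\\-O^\top&0\end{bmatrix},\qquad b=\mathrm{col}\{b_x,b_y\}.$$

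The matrix $S$ is orthogonal and skew-symmetric, so $\nu I+\lambda S$ is $L$ times an orthogonal matrix. Also $\mathbb ES=0$ and $\mathbb Eb=0$. Hence Assumptions 1 and 2 hold for every $z^\star$, with equality in (3).

**Lemma 3.** *Fix $m$, $N$ and $\eta>0$. For all sufficiently large $d$, every parallel algorithm of width $m$ with $N$ samples has the following property on (6). With probability at least $1-\eta$, taken also over $z^\star$, all its queries and its output satisfy $\|z-z^\star\|^2\ge r_N-\eta$.*

See Appendix G for the proof.

The next lemma provides a bounded perturbation of a saddle whose stationary points cannot be found within a given budget. Its constants do not depend on that budget.

**Lemma 4.** *There are absolute constants $c_0,C_0$ such that, for every integer $M\ge1$, some finite-dimensional space carries:*

- *a quadratic $G_0(v)=\frac12v_x^\top A_xv_x-\frac12v_y^\top A_yv_y$, where $A_x,A_y$ are diagonal with diagonal entries in $[c_0,C_0]$;*
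- *a random $C^2$ function $h$ with $|h|,\|\nabla h\|,\|\nabla^2h\|\le C_0$ everywhere.*

*If a randomized algorithm evaluates $G=G_0+h$ and $\nabla G$ at $M$ adaptively chosen points, then with probability at least $0.95$ we have $\|\nabla G\|\ge c_0$ at all of them.*

See Appendix H for the proof.

## Appendix C: Proof of Theorem 1

Lemma 3 shows that the error, averaged over $z^\star$, is at least $(1-\eta)(r_N-\eta)$. Some fixed $z^\star$ gives at least this average. Letting $\eta\to0$ proves the lower bound.

For SGDA, let $e_i=z_i-z^\star$. Strong monotonicity of $F$ and (3) give

$$\mathbb E\|e_{i+1}\|^2\le(1-2\mu_i\nu+\mu_i^2L^2)\,\mathbb E\|e_i\|^2+\mu_i^2\sigma^2.$$

The coefficient is nonnegative. If $\mathbb E\|e_i\|^2\le r_i$, the right side is therefore at most

$$r_i-2\mu_i\nu r_i+\mu_i^2(L^2r_i+\sigma^2)=r_{i+1}.$$

Finally, (4) gives $r_{i+1}\ge(1-\kappa^{-2})r_i$, with equality when $\sigma=0$. ∎

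## Appendix D: Proof of Theorem 2

**Upper bound.** Use the notation of Lemma 2, and let $e=z-z^\star$ and $b=F(z^\star;\xi)$. Then $\mathbb Eb=0$ and $\mathbb E\|b\|^2\le\sigma^2$. Define

$$D(z;\xi)=Q(x,y^\star;\xi)-Q(x^\star,y;\xi)-\langle b,z-z^\star\rangle.$$

This function is convex and $L$-smooth, with minimum $0$ at $z^\star$. Hence $\|\nabla D\|^2\le2LD$, and smoothness yields

$$D(z;\xi)\le2D(\tilde z;\xi)+L\mu^2\|g\|^2.$$

Convex-concavity of the loss gives

$$\langle\tilde g,\tilde z-z^\star\rangle\ge D(\tilde z;\xi)+\langle b,e-\mu g\rangle.$$

Substituting both inequalities into Lemma 2 and using $\mu L\le1/2$, we obtain

$$\|z_+-z^\star\|^2\le\|e\|^2-\mu D(z;\xi)-2\mu\langle b,e\rangle+2\mu^2\langle b,g\rangle-\tfrac14\mu^2\|g\|^2.$$

The last two terms sum to at most $4\mu^2\|b\|^2$. Also $\mathbb ED(z;\xi)=J(x,y^\star)-J(x^\star,y)\ge\frac\nu2\|e\|^2$. Therefore

$$\mathbb E\|z_+-z^\star\|^2\le(1-\mu\nu/2)\|e\|^2+4\mu^2\sigma^2.$$

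Choose

$$s_0=R^2,\qquad\mu_i=\min\Big\{\frac1{2L},\frac{\nu s_i}{16\sigma^2}\Big\},\qquad s_{i+1}=\Big(1-\frac{\mu_i\nu}4\Big)s_i,$$

with $\mu_i=1/(2L)$ if $\sigma=0$. Induction gives $\mathbb E\|z_i-z^\star\|^2\le s_i$.

If at least half the steps use $\mu_i=1/(2L)$, then $s_N\le R^2e^{-N/(16\kappa)}$. Otherwise, at least half the steps increase $1/s_i$ by at least $\nu^2/(64\sigma^2)$, so $s_N\le128\sigma^2/(\nu^2N)$.

**Lower bound.** Take scalar $x,y$ and let $x^\star=\pm R$ with equal probability. Let the loss be $\frac L2[(x-x^\star)^2-y^2]$ with probability $1/\kappa$, and zero otherwise. Assumptions 1 and 2 hold. With probability $(1-1/\kappa)^N$, all $N$ losses vanish. On this event the output is independent of the sign, so its mean squared error is at least $R^2$. ∎

## Appendix E: Proof of Theorem 3

**Construction.** Replacing $Q(z;\xi)$ by $LR^2Q(z/R;\xi)$ reduces the lower bound to $L=R=1$.

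We join the two key lemmas so that the perturbation $h$ is switched off only near the hidden saddle point of (6). Let $z=(v,w)$, where $v$ is the variable of Lemma 4 with $M=mN+1$, and $w\in\mathbb R^{2d}$ is the variable of (6). Each keeps its split into minimizing and maximizing parts. Let $\phi$ be a smooth radial function with values in $[0,1]$, equal to $0$ on the ball of radius $1/4$ and to $1$ outside the ball of radius $1/2$. For $0<s\le1$, define

$$Q(v,w;\xi)=c_1s^2\big[G_0(v/s)+\phi(w-w^\star)\,h(v/s)\big]+Q^\circ(w;\xi).\tag{7}$$

Here $Q^\circ$ has smoothness constant $1/2$, noise level $\sigma=0$, modulus $\nu=C_1s^2$, and a saddle point $w^\star$ of norm one that is independent of $h$. Put $z^\star=(0,w^\star)$.

**Smoothness.** The Hessian blocks of $s^2[\cdots]$ are

$$\nabla^2G_0+\phi\nabla^2h,\qquad s\,\nabla h\,\nabla\phi^\top,\qquad s^2h\,\nabla^2\phi.$$

All are bounded by absolute constants. Choose $c_1$ so that the first term of (7) is $\frac12$-smooth. Every loss is then $1$-smooth.

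**Minty condition.** The first term of (7) contributes to $\langle F(z;\xi),z-z^\star\rangle$ at least

$$c_1\Big[c_0\|v\|^2-\big(C_0s\|v\|+Cs^2\big)\mathbb 1\{\|w-w^\star\|\ge\tfrac14\}\Big]\ \ge\ -C_2s^2\,\mathbb 1\{\|w-w^\star\|\ge\tfrac14\}.$$

We used that $\nabla\phi$ is supported in the ball of radius $1/2$, and then minimized over $\|v\|$. The second term contributes exactly $\nu\|w-w^\star\|^2$. With $C_1=16C_2$, Assumption 3 holds for every sample.

**Hardness.** Take $s=2\varepsilon/(c_0c_1)$. For $\varepsilon$ below an absolute constant, $s\le1$ and $\nu\le1/4$. Suppose

$$N\le\frac1{8\nu^2},$$

which is an absolute constant times $\varepsilon^{-4}$. The recursion (4) for $Q^\circ$ then gives $r_N=(1-4\nu^2)^N\ge1/2$.

First run the algorithm on the separable loss obtained by replacing $\phi$ with $1$ in (7).

- Given $h$, this run is a parallel algorithm for $Q^\circ$. For large $d$, Lemma 3 shows that all queries and the output satisfy $\|w-w^\star\|>1/2$ with probability at least $0.95$.
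- Given $w^\star$ and the samples, it is a randomized algorithm that evaluates $G$ at $mN+1$ points, counting the output. Lemma 4 gives $\|\nabla G(\hat v/s)\|\ge c_0$ with probability at least $0.95$.

On the first event, the separable loss agrees with (7) near every query and near the output. By induction over the rounds, the two runs coincide. On both events, the true problem therefore satisfies

$$\|F(\hat z)\|\ge c_1s\,\|\nabla G(\hat v/s)\|\ge2\varepsilon.$$

Averaging over $(h,w^\star)$ yields a fixed problem for which (5) holds.

**Upper bound.** We use the Lyapunov function of [27]. Let $e_i=z_i-z^\star$, $\Delta_i=z_i-z_{i-1}$ and $d_i=F(z_i)-F(z_{i-1})$. The update is

$$\Delta_{i+1}=-\mu\,(F(z_i)+d_i+n_i).$$

Given the past, $n_i$ has mean zero. Since $F(z^\star;\xi)=0$, its second moment is at most $2L^2(\|e_i\|^2+\|\Delta_i\|^2)/B$. This also holds if the two variables use separate batches.

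Define

$$V_i=\|e_i\|^2-2\mu\langle d_i,e_i\rangle+\tfrac14\|\Delta_i\|^2\ \ge\ \tfrac78\|e_i\|^2.$$

Expanding $\|e_{i+1}\|^2=\|e_i\|^2+2\langle\Delta_{i+1},e_{i+1}\rangle-\|\Delta_{i+1}\|^2$ gives

$$\begin{aligned}V_{i+1}=V_i&-\tfrac14\|\Delta_i\|^2-\tfrac34\|\Delta_{i+1}\|^2-2\mu\langle F(z_{i+1}),e_{i+1}\rangle\\&-2\mu\langle d_i,\Delta_{i+1}\rangle-2\mu\langle n_i,e_{i+1}\rangle.\end{aligned}$$

The first inner-product term is nonpositive by Assumption 3. The second is at most $\frac18(\|\Delta_i\|^2+\|\Delta_{i+1}\|^2)$. The third has expectation $2\mu^2\mathbb E\|n_i\|^2\le\mathbb E(\|e_i\|^2+\|\Delta_i\|^2)/(16B)$. Thus

$$\mathbb EV_{i+1}+\tfrac58\mathbb E\|\Delta_{i+1}\|^2\le\Big(1+\frac1{14B}\Big)\mathbb EV_i.$$

For $B\ge T$, this implies $\sum_{i\le T}\mathbb E\|\Delta_i\|^2\le\frac85e^{1/14}R^2\le2R^2$. The conditional mean of the update gives

$$\mu^2\mathbb E\|F(z_i)\|^2\le2\mathbb E\|\Delta_{i+1}\|^2+\tfrac1{32}\mathbb E\|\Delta_i\|^2.$$

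Summing over $i$ proves the claim. ∎

## Appendix F: Proof of Theorem 4

**Upper bound.** By Lemma 2 and Assumption 3, each step decreases $\|z_i-z^\star\|^2$ by at least $3\|F(z_i;\xi_i)\|^2/(16L^2)$. Sum over $i$ and apply Jensen's inequality.

**Lower bound.** Let $L=R=1$ and $s=8\varepsilon\le1/2$. Draw $x^\star$ uniformly from the unit sphere of $\mathbb R^d$. A sample is $a=sx^\star+\sqrt{1-s^2}\,\zeta$, where $\zeta$ is a uniform unit vector orthogonal to $x^\star$. For scalar $y$, set

$$Q(x,y;a)=\tfrac12y\,(\langle a,x\rangle-s)+\tfrac14(\|x\|-1)_+^2.$$

Each loss is $1$-smooth and convex-concave, with saddle point $(x^\star,0)$. Assumptions 1 and 3 therefore hold, and

$$2F(z)=\mathrm{col}\Big\{syx^\star+(\|x\|-1)_+\frac{x}{\|x\|},\ \ s(1-\langle x^\star,x\rangle)\Big\}.$$

Suppose $\|F(z)\|\le s/4=2\varepsilon$. Then $\langle x^\star,x\rangle\ge1/2$. If $\|x\|>2$, the first block also shows that the angle between $x$ and $x^\star$ has sine at most $s/2$. In either case, its cosine is at least $1/4$.

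Now reveal $a_1,\dots,a_N$, which determine the sampled losses completely. Let $V$ be their span. As $d\to\infty$, their Gram matrix tends in probability to $(1-s^2)I+s^2\mathbb 1\mathbb 1^\top$. Since $\langle a_i,x^\star\rangle=s$,

$$\|P_Vx^\star\|^2\to\frac{Ns^2}{1+(N-1)s^2}\le Ns^2.$$

By Lemma 1, the rest of $x^\star$ is conditionally rotation invariant in $V^\perp$. Its inner product with any unit vector computed from the data has second moment at most $1/(d-N)$. If $N\le1/(25s^2)$, the cosine for the output is therefore below $1/4$ with probability tending to one. Averaging over $x^\star$ gives (5). ∎

## Appendix G: Proof of Lemma 3

Write $o_P(1)$ for a quantity that tends to zero in probability as $d\to\infty$, uniformly over algorithms.

A *block subspace* has the form $V=V_x\times V_y$. Let $\Gamma(V)$ be the group of orthogonal matrices $\mathrm{diag}(A,B)$ that fix $V$ pointwise. Call $(\mathcal H,V)$ a *state* if:

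1. the $\sigma$-field $\mathcal H$ contains the algorithm's randomness and all answers so far;
2. the block subspace $V$ and the vector $P_Vz^\star$ are $\mathcal H$-measurable;
3. given $\mathcal H$, the law of the residual $u=z^\star-P_Vz^\star$ is invariant under $\Gamma(V)$.

We construct states with increasing subspaces, of dimension at most some $k=k(m,N)$, such that after $i$ samples $V$ contains every query and

$$\|u_x\|^2=\frac{r_i}2+o_P(1),\qquad\|u_y\|^2=\frac{r_i}2+o_P(1).\tag{8}$$

For $i=0$, take $V=\{0\}$. Note that $r_i>0$ for every $i$.

In any state, property 3 implies $\mathbb E[uu^\top\mid\mathcal H]\preceq\frac{R^2}{d-k}I$. If a subspace $U$ has dimension at most $k$ and is independent of $u$ given $\mathcal H$, it follows that

$$\mathbb E\|P_Uu\|^2\le\frac{kR^2}{d-k}.\tag{9}$$

**Step 1: Adding the queries.** The next $m$ points are $\mathcal H$-measurable. This is where parallelism is used. Enlarge $V$ to the smallest block subspace $U$ containing $V$ and these points, and add $P_Uu$ to $\mathcal H$. Lemma 1 with the group $\Gamma(U)$ shows that we again have a state. By (9), relation (8) is preserved. Rename this state $(\mathcal H,V)$ and its residual $u$.

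**Step 2: Adding the answers.** Let $(S,b)$ be the fresh sample, and put

$$g=(\nu I+\lambda S)u+b,\qquad U=V+SV,\qquad V^+=U+\mathrm{span}\{(g_x,0),(0,g_y)\}.$$

Both $U$ and $V^+$ are block subspaces. Reveal

$$W=\big(S|_V,\ g,\ P_{V^+}u,\ \text{the $m$ loss values}\big).$$

For $z\in V$ we have $F^\circ(z;\xi)=(\nu I+\lambda S)(z-P_Vz^\star)-g$. Hence $\mathcal H$ and $W$ determine all the answers, as well as $V^+$ and $P_{V^+}z^\star$.

Given $\mathcal H$, the map

$$(u,S,b)\mapsto(\gamma u,\gamma S\gamma^\top,\gamma b),\qquad\gamma\in\Gamma(V),$$

preserves the joint law. It multiplies the first three components of $W$ by $\gamma$ and leaves the loss values unchanged. Every element of $\Gamma(V^+)$ fixes $W$. By Lemma 1, adding $W$ to $\mathcal H$ and replacing $V$ by $V^+$ gives a state.

**Step 3: The new residual.** Given $\mathcal H$, the subspace $U$ depends only on $S$, so it is independent of $u$ and $b$. By (9) and the isotropy of $b$, both $\|P_Uu\|$ and $\|P_Ub\|$ are $o_P(1)$.

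Since $S^2=-I$, we have $SU=U$. As $S$ is orthogonal, it commutes with $P_U$. Therefore $\|P_Ug\|=o_P(1)$ as well.

Next, $g_x=\nu u_x+\lambda Ou_y+b_x$. The pairwise inner products of $u_x$, $Ou_y$ and $b_x$ have second moments $\mathcal O(1/d)$. By (8),

$$\langle g_x,u_x\rangle=\frac{\nu r_i}2+o_P(1),\qquad\|g_x\|^2=\frac{L^2r_i+\sigma^2}2+o_P(1).$$

Let $g_x'=g_x-P_{U_x}g_x$. The $x$-block of the new residual has squared norm

$$\|u_x\|^2-\|P_{U_x}u_x\|^2-\frac{\langle g'_x,u_x\rangle^2}{\|g'_x\|^2}=\frac12\Big(r_i-\frac{\nu^2r_i^2}{L^2r_i+\sigma^2}\Big)+o_P(1).$$

The same calculation applies to $g_y=\nu u_y-\lambda O^\top u_x+b_y$. This proves (8) for $i+1$.

After $N$ samples, apply Step 1 once more to the output. All queries and the output then lie in a subspace whose squared distance from $z^\star$ is $r_N+o_P(1)$. ∎

## Appendix H: Proof of Lemma 4

Symbols in this appendix are local to it. We first build a map $\Psi$ whose approximate fixed points lie near the end of a long path. We then build a min-max function whose gradient can be small only when one of its arguments is near that end. Finally, we hide the path.

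Call a function *tame* if it is $C^2$ and it and its first two derivatives are bounded by absolute constants, independently of the dimension and path length. Fix a smooth nondecreasing function $\pi$ with $\pi=0$ on $(-\infty,0]$ and $\pi=1$ on $[1,\infty)$. Set $\rho=1/300$.

### Step 1: The path and its cutoffs

Let $e_1,\dots,e_n\in\mathbb R^D$ be orthonormal, with $n\ge4$. Put

$$\Lambda(t)=(1-|t|)_+,\qquad\gamma(t)=\sum_{j=1}^n\Lambda(t-j)e_j.$$

On $[0,n]$, this is the polygonal path through $0,e_1,\dots,e_n$. It is $\sqrt2$-Lipschitz, has norm at most one, and vanishes for $t\le0$. For $0\le t\le t'\le n$ and $\beta\in[0,1]$,

$$\|\gamma(t')-\beta\gamma(t)\|\ge\tfrac14\min\{t'-t,1\}.\tag{10}$$

Indeed, if $t'-t\ge2$, the two vectors are orthogonal and $\|\gamma(t')\|\ge1/\sqrt2$. Otherwise, let $k=\lfloor t\rfloor$ and take the inner product with $e_{k+1}+2e_{k+2}+3e_{k+3}$, omitting indices above $n$. This vector has norm below $4$, and the inner product equals $t'-k-\beta(t-k)\ge t'-t$.

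For $k=1,2,3$, let $\omega_k$ be a smooth radial function with values in $[0,1]$, equal to one up to radius $(k+\frac12)\rho$ and to zero from radius $(k+1)\rho$. For a closed interval $I\subseteq[0,n]$ of length at least one, define

$$m_k^I(a)=\int_I\omega_k(a-\gamma(t))\,dt,\qquad\beta_k^I=\pi(3m_k^I/\rho).$$

We omit the superscript when $I=[0,n]$. If $\mathrm{dist}(a,\gamma(I))\le k\rho$, then $m_k^I(a)\ge\rho/3$ and $\beta_k^I(a)=1$. If the distance is at least $(k+1)\rho$, then $\beta_k^I(a)=0$. By (10), the parameters $t$ with $\|a-\gamma(t)\|\le4\rho$ lie in an interval of length $32\rho$. All these functions are therefore tame.

Let $\ell(a)=\mathrm{dist}(a,\gamma([0,n]))$. On a neighborhood of $\{\ell\le3\rho\}$, set

$$\tau(a)=\frac1{m_3(a)}\int_0^nt\,\omega_3(a-\gamma(t))\,dt.$$

Suppose $\ell(a)\le3\rho$, and let $\gamma(t_0)$ be a nearest point of the path. Replacing the factor $t$ by $t-t_0$ shows that the first two derivatives of $\tau$ at $a$ are bounded by absolute constants. It also gives

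$$|\tau(a)-t_0|\le32\rho,\qquad\|a-\gamma(\tau(a))\|\le(3+32\sqrt2)\rho<\tfrac16.\tag{11}$$

### Step 2: The map $\Psi$

Choose a smooth $\tilde\Lambda$ with $0\le\tilde\Lambda\le\Lambda\le\tilde\Lambda+\rho/4$. Define

$$\Psi=\sum_{j=1}^n\Psi_je_j,\qquad\Psi_j=\beta_2\,\tilde\Lambda(\tau+2\beta_1-1-j),$$

with $\Psi_j=0$ where $\ell\ge3\rho$. The map $\Psi$ is tame, has norm at most one, and vanishes for $\|a\|\ge2$.

Call $a$ *regular* if $\mathrm{dist}(a,\gamma([n-1,n]))>4\rho$. We claim that

$$\|a-\Psi(a)\|\ge\rho/2\quad\text{for every regular }a.\tag{12}$$

For such a point, $\tau(a)\le n-1$ whenever it is defined. The vector $\Psi(a)$ is within $\rho/2$ of $\Psi^0=\beta_2\gamma(\tau+2\beta_1-1)$, so it suffices to show $\|a-\Psi^0\|\ge\rho$.

- If $\ell\le\rho$, then $\Psi^0=\gamma(\tau+1)$. By (10) and (11), the distance is at least $\frac14-\frac16$.
- If $\rho\le\ell\le2\rho$ or $\ell\ge3\rho$, then $\Psi^0$ lies on the path. The distance is at least $\ell$.
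- If $2\rho\le\ell\le3\rho$, then $\Psi^0=\beta_2\gamma(\tau-1)$. For $\tau\le1$ this is $0$, which lies on the path. For $\tau>1$, (10) and (11) again give $\frac14-\frac16$.

This proves (12).

We now express $\Psi$ through seven gradients. With $I_j=[j-3,j+3]\cap[0,n]$ and $k=1,\dots,7$, let

$$\chi_k=\sum_{j\equiv k\ (\mathrm{mod}\ 7)}\Psi_j,\qquad\Phi_k(a)=\sum_{j\equiv k\ (\mathrm{mod}\ 7)}\beta_3^{I_j}(a)\langle e_j,a\rangle.$$

By (10), the terms of $\Phi_k$ have disjoint supports. If $\Psi_j(a)\ne0$, then $\ell(a)<3\rho$ and $|\tau(a)-j|<2$. By (11), $t_0\in I_j$, so $\beta_3^{I_j}=1$ near $a$. Thus $\nabla\Phi_k(a)=e_j$ for $k\equiv j$. Consequently $\chi_k$ and $\Phi_k$ are tame, and

$$\Psi=\sum_{k=1}^7\chi_k\nabla\Phi_k,\qquad0\le\chi_k\le1,\qquad|\Phi_k|\le2.\tag{13}$$

### Step 3: A periodic function that pushes in one direction

Let $u=(p,q)\in\mathbb R^D\times\mathbb R^D$ and $a=p+q$. We construct a tame function $H(\theta,u)$, periodic in $\theta\in\mathbb R$, and absolute constants $A,\delta,c>0$ with the following property:

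$$a\text{ regular and }\big\|\nabla_u\big[A(\|p\|^2-\|q\|^2)+H\big]\big\|\le c\quad\Longrightarrow\quad\partial_\theta H\ge\delta/2.\tag{14}$$

Set $\delta=\rho^2/80$. Let $\zeta(q)\in[0,1]$ be a smooth radial cutoff, equal to one for $\|q\|\le2$ and zero for $\|q\|\ge5$, with $\|\nabla\zeta\|\le1/2$. For $\lambda\in[0,1]$, define

$$f^\lambda(u)=\delta\|a\|^2-\|q-\lambda\zeta(q)\Psi(a)\|^2,\qquad\bar f(u)=\|p\|^2-\delta\|q\|^2.$$

We need three facts.

**(i)** $|\partial_\lambda f^\lambda|\le3\|\nabla_uf^\lambda\|$.

Let $w=q-\lambda\zeta\Psi$. Differentiating in $q$ with $a$ fixed gives

$$(\nabla_q-\nabla_p)f^\lambda=-2(I-\lambda\nabla\zeta\,\Psi^\top)w,$$

whose norm is at least $\|w\|$. Hence $\|w\|\le\sqrt2\|\nabla_uf^\lambda\|$. Also $|\partial_\lambda f^\lambda|\le2\|w\|$.

**(ii)** If $a$ is regular, then $\bar f-f^1\ge\delta$.

Let $E=\|a-q\|^2+\|q-\zeta(q)\Psi(a)\|^2$. If $\|q\|\le2$, then (12) gives $E\ge\rho^2/8=10\delta$. Otherwise $E\ge1$. Moreover, $\|q\|\le1+\sqrt E$ and $\|a\|\le1+\sqrt{2E}$. Therefore

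$$\bar f-f^1=E-\delta(\|a\|^2+\|q\|^2)\ge(1-6\delta)E-4\delta\ge\delta.$$

**(iii)** Every convex combination $f$ of the quadratics $f^0$ and $\bar f$ satisfies

$$\langle\nabla_pf,p\rangle-\langle\nabla_qf,q\rangle\ge2\delta\|u\|^2.\tag{15}$$

The left side equals $2\delta\|p\|^2+2(1-\delta)\|q\|^2$ for $f^0$ and $2\|p\|^2+2\delta\|q\|^2$ for $\bar f$. In particular, $\|u\|\le\|\nabla f\|/(2\delta)$, so $|f^0-\bar f|\le C\|\nabla f\|^2$.

Let $\lambda_j(\theta)=\pi(7\theta-2j+1)$ for $j=1,2,3$. These functions rise from zero to one on three consecutive disjoint subintervals of $(0,1)$. For $\theta\in[0,1]$, put

$$Z(\theta,u)=f^{\lambda_1}+\lambda_2(\bar f-f^1-\delta)+\lambda_3(f^0-\bar f)+\delta\theta.$$

Near $\theta=0$ this equals $f^0+\delta\theta$, and near $\theta=1$ it equals $f^0+\delta(\theta-1)$. It therefore extends smoothly with period one.

At most one $\lambda_j'$ is nonzero at any $\theta$. Apply (i), (ii) or (iii) when that index is $1$, $2$ or $3$, respectively. For regular $a$, we obtain

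$$\partial_\theta Z\ge\delta-C\|\nabla_uZ\|-C\|\nabla_uZ\|^2.\tag{16}$$

It remains to modify $Z$ for large $u$. Write $|u|=\max\{\|p\|,\|q\|\}$. Let $\zeta_1$ be a smooth radial cutoff equal to one for $\|u\|\le15$ and zero for $\|u\|\ge16$. Let $\psi$ be smooth and nondecreasing, zero on $[0,64]$ and the identity on $[81,\infty)$. The product $\zeta_1Z$ is tame, so we may choose an absolute constant $A$ with $18A\ge1+\sup\|\nabla_u(\zeta_1Z)\|$. Set

$$\tilde Z=\zeta_1Z+A\big[\psi(\|p\|^2)-\psi(\|q\|^2)\big],\qquad H=\tilde Z-A(\|p\|^2-\|q\|^2).$$

The function $H$ is tame, because $\psi(t)-t$ vanishes for $t\ge81$. There are three regions.

- If $|u|\ge9$, the choice of $A$ gives $\|\nabla_u\tilde Z\|\ge1$.
- If $8\le|u|\le9$, then $\zeta_1=1$ nearby, and either $\|q\|>5$ or $\|a\|>2$. Hence $\zeta\Psi=0$ nearby, and $Z$ is a convex combination of $f^0$ and $\bar f$ plus a function of $\theta$. Since $\psi'\ge0$, inequality (15) also holds for $\tilde Z$. Thus $\|\nabla_u\tilde Z\|\ge16\delta$.
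- If $|u|<8$, then $\tilde Z=Z$ nearby and (16) applies.

Since $\partial_\theta H=\partial_\theta\tilde Z$, a sufficiently small absolute $c$ gives (14).

### Step 4: The min-max function

The minimizing variables are $a_0\in\mathbb R^D$, scalars $s_1,\dots,s_7$, and vectors $p_1,\dots,p_7$. The maximizing variables are $q_1,\dots,q_7$. Write $u_k=(p_k,q_k)$. For absolute constants $\eta,\alpha\in(0,1)$ chosen below, let $\Theta=8/(\alpha\delta)$ and define

$$G_0=\tfrac12\|a_0\|^2+\sum_{k=1}^7\Big[\tfrac12s_k^2+\alpha A(\|p_k\|^2-\|q_k\|^2)\Big],$$

$$h=\sum_{k=1}^7\Big[-\mathrm{sat}(s_k)\Phi_k(a_0)+\alpha\sum_{\pm}\pi\Big(\pm\frac{s_k-\chi_k(a_0)}\eta\Big)H(\pm\Theta s_k,u_k)\Big].$$

Here $\mathrm{sat}$ is tame, equals the identity on $[-2,2]$, and satisfies $|\mathrm{sat}'|\le1$. The function $h$ is tame, and $G_0$ has the required form.

Suppose the eight points $a_0,\ p_1+q_1,\dots,p_7+q_7$ are regular. We claim that

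$$\|\nabla G\|\ge\min\{\alpha c,\ \rho/4\}.\tag{17}$$

Assume otherwise, and fix $k$. If $|s_k-\chi_k(a_0)|>\eta$, then near the point one of the two factors $\pi(\pm\,\cdot)$ equals one and the other equals zero. The bound $\|\nabla_{u_k}G\|<\alpha c$ lets us apply (14) to the active term. Since $\alpha\Theta\delta/2=4$, the bounds in (13) give

$$s_k>\chi_k+\eta\ \Longrightarrow\ \partial_{s_k}G\ge0-2+4=2,$$

$$s_k<\chi_k-\eta\ \Longrightarrow\ \partial_{s_k}G\le1+2-4=-1.$$

Both contradict the assumed bound on $\|\nabla G\|$. Hence $|s_k-\chi_k(a_0)|\le\eta$ and $\mathrm{sat}(s_k)=s_k$ for every $k$. By (13),

$$\|\nabla_{a_0}G-(a_0-\Psi(a_0))\|\le C(\eta+\alpha/\eta).$$

The constant $C$ does not depend on $\Theta$, because differentiation in $a_0$ does not act on $H$. Choose $\eta$ and then $\alpha$ so that the right side is at most $\rho/4$. Now (12) gives $\|\nabla_{a_0}G\|\ge\rho/4$, a contradiction. This proves (17).

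### Step 5: Hiding the path

Take $n=4M$ and let $e_1,\dots,e_n$ be a uniformly random orthonormal frame. Let $G^{(i)}$ be the same construction applied to the shorter path through $e_1,\dots,e_{4i}$.

Suppose a point $a$ is farther than $4\rho$ from $\gamma([4i-3,n])$. Near $a$, only parameters $t<4i-3$ contribute to the integrals, and all terms with $j>4i$ vanish. Hence $\Psi$, $\chi_k$ and $\Phi_k$ agree near $a$ with their versions for the shorter path. If this holds for all eight points of a query, then $G=G^{(i)}$ near that query and all eight points are regular.

Consider an auxiliary run in which the $i$th query is answered using $G^{(i)}$. That query depends only on private randomness and $e_1,\dots,e_{4i-4}$.

If one of its eight points $a$ is within $4\rho$ of $\gamma([4i-3,n])$, then $\|a\|\le2$ and $\langle a,e_j\rangle\ge1/4$ for some $j\ge4i-3$. Given $e_1,\dots,e_{4i-4}$, each such $e_j$ is uniform on a sphere in a space of dimension at least $D-n$. Chebyshev's inequality bounds the probability for one pair $(a,j)$ by $64/(D-n)$. The probability over all queries, points and indices is therefore at most

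$$\frac{512Mn}{D-n},$$

which is below $0.05$ for large $D$.

Outside this event, the auxiliary and true runs coincide, and (17) holds at every query. Taking $c_0$ small enough and $C_0$ large enough completes the proof. ∎
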